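# The Optimal Regret Exponent of Stochastic Bin Packing with Departures and Slowdowns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Virtual machines that share a server slow each other down, and eventually leave. Gupta and Radovanovic modeled this as online bin packing with departures and configuration-dependent slowdowns. We determine, up to a logarithmic factor and for every fixed instance, how many bins beyond the configuration LP the best online algorithm needs in the long run. We assume finitely many item types, Poisson arrivals of rate $\lambda$, exponential service and no migration.

This regret is $\lambda^{\theta}$ up to a factor $(\log\lambda)^{1-\theta}$, where

$$\theta\in\left\{\tfrac{\ell}{2\ell+3}:\ell=0,1,2,\dots\right\}\cup\left\{\tfrac12\right\}=\left\{0,\tfrac15,\tfrac27,\tfrac13,\tfrac4{11},\dots,\tfrac12\right\},$$

and $\theta=0$ means regret $O(\log\lambda)$. The exponent is determined by a matrix pencil built from the LP. Every listed value occurs, even with identical item sizes and monotone slowdowns. The logarithm cannot be removed in general: an instance with two items per bin has regret $\Theta(\lambda^{1/3}\log^{2/3}\lambda)$. Without slowdowns, the regret is either $O(1)$ or $\Theta(\sqrt\lambda)$.

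**Keywords:** Stochastic bin packing; item departures; slowdowns; matrix pencils

## 1. MODEL NOTATION AND DEFINITIONS

Items of type $j\in[J]$ arrive in independent Poisson streams of rates $\lambda p_j$, with $p_j>0$ and $\sum_jp_j=1$. A configuration $c\in\mathbb Z_+^J$ records the contents of a bin. The feasible set $\mathcal C$ is finite, contains every singleton $e_j$, and is closed under deleting items. A bin holds at most $m$ items.

The system starts empty and has an unlimited supply of bins. An algorithm places each item on arrival and never moves it. It may randomize and use the whole past, but it does not see future arrivals or departures.

**Departure Model:** As in [6], a type $j$ item whose bin is in configuration $c$ leaves at rate $\mu_js_{cj}>0$. The slowdowns are *monotone* if $s_{e_j,j}=1$ and $s_{cj}$ is nonincreasing in $c$. We assume this only where stated. The instance $(\mathcal C,p,\mu,s)$ is fixed and $\lambda$ is large. Constants in $\lesssim$, $O$ and $\Theta$ may depend on the instance.

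Let $N(t)$ be the vector, indexed by $\mathcal C\setminus\{0\}$, that counts the bins in each configuration. Write $\mathbf 1_c$ for the unit vectors of this space, with $\mathbf 1_0=0$. Let $X$ and $A$ be the matrices with columns $c$ and $a_c=(c_j\mu_js_{cj})_j$. Then $XN$ counts items and $AN$ gives the departure rates.

The number of items is dominated by that of an $M/M/\infty$ queue. Hence

$$\sup_t\mathbf E|N(t)|\lesssim\lambda,\qquad \frac1t\int_0^t\mathbf E\,AN\to\lambda p. \tag{1}$$

Put $\langle Y\rangle=\limsup_t\frac1t\int_0^t\mathbf E\,Y$. By (1), every algorithm has $\langle\sum_cN_c\rangle\ge\lambda b$, where $b$ is the value of the configuration LP

$$b=\min\Big\{\sum_cn_c:\ An=p,\ n\ge0\Big\}.$$

The *regret* of an algorithm is $\langle\sum_cN_c\rangle-\lambda b$. We write $R(\lambda)$ for its infimum over all algorithms.

### 1.1 Review of Bin Packing Literature

**Packing with permanent items:** Courcoubetis and Weber [2] classified instances by whether the optimal waste is bounded, of square-root order, or linear. Their classification is the benchmark for algorithms such as Sum of Squares [3] and the Lagrangian algorithm of Gupta and Radovanovic [6]. We give a counterpart for departing items.

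**Packing with departures:** Without slowdowns, Stolyar [10] and Stolyar and Zhong [11, 12] developed asymptotically optimal algorithms, reaching regret $o(\lambda)$. Hong, Xie and Wang [8] obtained $O(\sqrt\lambda)$. For slowdowns, [6] proposes the Proxy Dual algorithm and states no guarantee. These works do not determine the best rate for a given instance. Our algorithm borrows the idea of safety stocks from [11] and that of simulated items from [8].

**Beating the square root in other models:** For restless bandits and weakly coupled Markov decision processes, non-degeneracy and local stability yield LP gaps below the square-root scale [7, 9]. Atar, Mandelbaum and Shaikhet [1] showed that rearranging jobs among server pools can suppress diffusion-scale queues. The role of zeros in limiting the accuracy of linear regulators is classical in cheap control [4], and it motivates our use of a pencil.

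## 2. OPTIMAL REGRET

### 2.1 The Index of an Instance

By strict complementarity, there are optimal primal and dual solutions $n^*,y$ and a set $T$ such that

$$n^*_c>0,\ \ y\cdot a_c=1\quad(c\in T),\qquad\qquad n_c^*=0,\ \ y\cdot a_c<1\quad(c\notin T).$$

Call the configurations in $T$ *tight*. Call the remaining nonempty ones *loose*, and denote their set by $\bar T$. Let $H=\sum_{c\in\bar T}N_c$. By (1), the regret equals $\langle\sum_c(1-y\cdot a_c)N_c\rangle$, so

$$\text{regret}=\Theta(\langle H\rangle). \tag{2}$$

An *edge* is a pair $(c,j)$ with $c_j\ge1$. Form a directed graph on $\mathcal C$ in which every edge gives an arc $c-e_j\to c$. If $c$ is tight, the edge also gives the arc $c\to c-e_j$. The strongly connected components are called *classes*. An event that moves a bin to another class is a *crossing*.

Let $\Pi$ be the matrix whose rows are the indicators of the classes not containing $0$. Let $X_T,A_T,\Pi_T$ be the restrictions to tight columns, with the zero rows of $\Pi_T$ deleted. Then $\Pi_T$ has independent rows. Define the pencil

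$$P(z)=\begin{pmatrix}zX_T+A_T\\ z\,\Pi_T\end{pmatrix},\qquad z\in\mathbb C.$$

Split row vectors accordingly as $v=(w,u)$, with $w\in\mathbb C^J$. We define *chains* of length $n\ge1$ and their *weights*.

- A chain at $z_0\in i\mathbb R$ is a polynomial vector $v(z)$ with $v(z_0)\ne0$ and $v(z)P(z)=O((z-z_0)^n)$. Its weight is $3(n-1)$ if $w(z_0)\neq0$, and $n-3$ if $w(z_0)=0$.
- A chain at $\infty$ is a vector $v(z)$, polynomial in $1/z$, with $v(\infty)\ne0$ and $v(z)P(z)=O(z^{1-n})$. Its weight is $3n$.

**Definition.** If the rows of $P(z)$ are dependent for some $z$ with $\operatorname{Re}z>0$, the *index* is $\ell=\infty$, and $\theta=1/2$. Otherwise $\ell$ is the maximum of $0$ and the weights of all chains, and $\theta=\ell/(2\ell+3)$.

In the second case $\ell$ is finite. Indeed, if $P$ has $r$ rows, take an $r\times r$ submatrix $P_0$ with $\det P_0\not\equiv0$. The identity $v=vP_0\operatorname{adj}P_0/\det P_0$ gives

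$$n\le\operatorname{ord}_{z_0}\det P_0\ \text{ at }z_0,\qquad n\le r-\deg\det P_0\ \text{ at }\infty. \tag{3}$$

### 2.2 Packing with Heterogeneous Slowdowns

**Theorem 1.** *For every instance,*

$$R(\lambda)\lesssim\lambda^\theta(\log\lambda)^{1-\theta}.$$

*If $\ell\ge1$, then also $R(\lambda)\gtrsim\lambda^\theta$. The upper bound is attained by an algorithm that is given $\mathcal C,\mu,s$, but not $\lambda$ or $p$.*

The lower bound applies even to algorithms that know all the parameters. Our algorithm estimates the arrival rates, so it is not distribution-oblivious in the strict sense of [6].

**Theorem 2.** *Every $\ell\in\{0,1,2,\dots,\infty\}$ is the index of an instance with monotone slowdowns in which any $m$ items fit in a bin.*

The intermediate exponents in these instances come from ties in the LP. Such ties arise naturally when items share a fixed processing capacity, as in the next result.

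**Theorem 3.** *Let $J=2$ and $\mu_1\ne\mu_2$, and let any two items fit in a bin, but no three. Suppose $s_{cj}=1$ for an item alone, $s_{cj}=3/4$ in a pair of equal types, and $(s_{c1},s_{c2})=(1,1/2)$ in a mixed pair. Then*

$$R(\lambda)=\Theta(\lambda^{1/3}\log^{2/3}\lambda).$$

### 2.3 Packing without Slowdowns

**Theorem 4.** *Let $s\equiv1$. If $\mu_jy_j\in\{0,1\}$ for every $j$, then $R(\lambda)=O(1)$. Otherwise $R(\lambda)=\Theta(\sqrt\lambda)$.*

**Example (oversubscription).** Take one item type and servers with $k\ge2$ cores, so that $s_c=\min(1,k/c)$. If $m=k$, Theorem 4 gives $R=\Theta(\sqrt\lambda)$. If $m=k+1$, then $T=\{k,k+1\}$ lies in one class and $\det P=-z^2$. By (3), every chain is at $0$ and has $n\le2$. It has $w(0)=0$ because $A_T\neq0$. So $\ell=0$, and one extra time-shared slot per server lowers the regret to $O(\log\lambda)$.

## 3. THE LOWER BOUND

Fix any algorithm.

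**Lemma 1.** *The long-run expected rate of crossings is $O(\langle H\rangle)$.*

*Proof.* Number the classes $0,1,\dots$ so that arcs between classes increase the number. The class of $0$ comes first, since $0$ reaches every configuration. Let $\Phi$ be the sum of the class numbers of all bins.

A crossing along an arc raises $\Phi$ by at least one. Any other crossing is a departure from a loose bin. These occur at rate $O(H)$ and lower $\Phi$ by $O(1)$. By (1), $\mathbf E\Phi(t)$ is bounded in $t$, and the claim follows. ∎

**Lemma 2.** *For every $v=(w,u)$ and every $z$ with $\sigma=\operatorname{Re}z\in(0,\lambda]$,*

$$|w|\sqrt{\lambda\sigma}\ \lesssim\ |1+z|\,|v|\,\langle H\rangle+\lambda\frac{|vP(z)|}{|1+z|}.$$

*Proof.* Assume $w\neq0$, and extend $u$ by zeros to all rows of $\Pi$. Put

$$x=N-\lambda n^*,\qquad \rho=\frac{vP(z)}{1+z},\qquad \zeta=wXx+u\Pi x-\rho x_T.$$

We have $(w(zX+A)+zu\Pi)x=(1+z)\rho x_T+O(|1+z||v|H)$. Therefore

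$$w(\lambda p-AN)=-wAx=z\zeta-\rho x_T+O(|1+z||v|H). \tag{4}$$

A type $j$ arrival changes $\zeta$ by $w_j$, and a departure by $-w_j$, up to an error. The error is $O(|\rho|)$, plus $O(|v|)$ at a crossing.

Let $\beta=|w|\sqrt{\lambda/\sigma}\ge|w|$ and $f(\zeta)=\sqrt{\beta^2+|\zeta|^2}$. On $\mathbb C=\mathbb R^2$ this function is convex and 1-Lipschitz, with Hessian at least $(\beta^2/f^3)I$.

Ignore the errors for a moment. Apply the Hessian bound to arrivals, convexity to departures, and (4) to the first-order terms. For some constant $\kappa>0$, the drift of $f(\zeta)$ is then at least

$$\frac{\sigma|\zeta|^2}{f(\zeta)}+\kappa\frac{\lambda|w|^2}{\beta}1_{\{|\zeta|\le\beta\}}-|\rho||x|-O(|1+z||v|H).$$

Since $\sigma\beta=\lambda|w|^2/\beta=|w|\sqrt{\lambda\sigma}$, the first two terms always sum to $\gtrsim|w|\sqrt{\lambda\sigma}$.

By the Lipschitz property and Lemma 1, the errors contribute $O(\lambda|\rho|+|v|\langle H\rangle)$ per unit time. Also $\mathbf E|x|\lesssim\lambda$. Because $\mathbf Ef(\zeta(t))$ is bounded in $t$, the average drift tends to zero. This gives the inequality. ∎

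**Proof of the lower bound in Theorem 1.** By (2), it suffices to bound $\langle H\rangle$ from below.

*Case $\ell=\infty$.* Take $v\ne0$ with $vP(z)=0$ and $\operatorname{Re}z>0$. Then $w\ne0$, because $\Pi_T$ has independent rows. Lemma 2 gives $\langle H\rangle\gtrsim\sqrt\lambda$.

For $1\le\ell<\infty$, take a chain of weight $\ell$.

*Chain at $\infty$.* Here $w(\infty)X_T+u(\infty)\Pi_T=0$, so $w(\infty)\ne0$. For large real $z=\sigma\le\lambda$, Lemma 2 gives $\sqrt{\lambda\sigma}\lesssim\sigma\langle H\rangle+\lambda\sigma^{-n}$. Let $\sigma$ be a large constant times $\lambda^{1/(2n+1)}$. Then $\langle H\rangle\gtrsim\lambda^{n/(2n+1)}=\lambda^\theta$.

*Chain at $z_0\in i\mathbb R$.* Put $k=0$ if $w(z_0)\ne0$, and $k=1$ otherwise. If $k=1$, then $z_0u(z_0)\Pi_T=0$ forces $z_0=0$. In that case $n\ge4$, and the coefficient of $z$ gives $w'(0)A_T=-u(0)\Pi_T\neq0$.

In both cases, then, $|w(z_0+\sigma)|\gtrsim\sigma^k$ for small $\sigma>0$. Lemma 2 gives

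$$\sqrt\lambda\,\sigma^{k+1/2}\lesssim\langle H\rangle+\lambda\sigma^n.$$

Let $\sigma$ be a small constant times $\lambda^{-1/(2n-2k-1)}$. Then $\langle H\rangle\gtrsim\lambda^{(n-2k-1)/(2n-2k-1)}=\lambda^\theta$. ∎

## 4. ALGORITHM

The algorithm keeps a stock of order $h=\epsilon\lambda$ in every loose configuration. It steers $N$ along a moving target, designed so that fluctuations in the item counts rarely exhaust the stock. Until Section 4.4, $\lambda$ and $p$ are known.

Choose $n^\circ$ with $An^\circ=p$ and all entries positive. To obtain one, give the non-singletons a small value and solve for the singletons. For $\epsilon\le1/2$ and $h=\epsilon\lambda\ge1$, put

$$\bar N=\lceil\lambda((1-\epsilon)n^*+\epsilon n^\circ)\rceil,\qquad x=N-\bar N,\qquad r_0=\lambda p-A\bar N=O(1).$$

Implied constants in Lemmas 3–5 do not depend on $\epsilon$.

### 4.1 Steering the Drift

**Lemma 3.** *There is a constant $\delta>0$ with the following property. Suppose that*

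$$|x|,\,|q|\le\delta\lambda,\qquad |x_{\bar T}|,\,|\Pi q|\le\delta h,\qquad Xq=\lambda p-AN.$$

*Then some randomized placement rule gives $N$ the drift $q$. Under this rule, events occur at rate $O(\lambda)$ and crossings at rate $O(h)$.*

*Proof.* Call an edge *internal* if its two ends lie in one class. Every edge $(c,j)$ with $c$ tight is internal.

Let $B$ have the column $\mathbf 1_c-\mathbf 1_{c-e_j}$ for each edge. It is onto, and its internal columns span $\ker\Pi$. Choose a right inverse $B^+$ that maps $\ker\Pi$ to vectors supported on internal edges. The other coordinates of $B^+q$ are then $O(|\Pi q|)$.

For each internal edge, choose a directed cycle through its arc $c-e_j\to c$. Let $g_{cj}$ count upward minus downward traversals of $(c,j)$ in all these cycles. Then $Bg=0$, and $g$ vanishes on non-internal edges. Also $g_{cj}\ge1$ on internal edges with $c$ loose, since these have no downward arc. Set

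$$f_{cj}=a_{cj}N_c+\kappa\lambda g_{cj}+(B^+q)_{cj}.$$

Choose $\kappa$ small and then $\delta$ smaller. We have $N_c=\Theta(\lambda)$ on $T$ and $N_c=\Theta(h)$ on $\bar T$, so every configuration is present. Each $f_{cj}$ is nonnegative:

- If $c$ is tight, the first term dominates.
- If $c$ is loose and the edge is internal, the second term dominates the third.
- If the edge is not internal, the first term is $\Theta(h)$, the second is zero, and the third is $O(\delta h)$.

Moreover $\sum_cf_{cj}=(AN+Xq)_j=\lambda p_j$. Send a type $j$ arrival to a bin in configuration $c-e_j$ with probability $f_{cj}/(\lambda p_j)$. The drift is $B(\kappa\lambda g+B^+q)=q$, and the rate bounds follow from the estimates above. ∎

### 4.2 Designing the Target

Put $\alpha=3/(\ell+3)\in[0,1]$, so that $1/(2-\alpha)=1-\theta$. Call a smooth function $\varphi$ on $[0,\infty)$, which may depend on $\epsilon$, *small* if

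$$\|\varphi\|_1+\|\varphi\|_\infty+\epsilon\|\varphi'\|_\infty\lesssim1,\qquad\|\varphi\|_2^2\lesssim\epsilon^\alpha.$$

Smallness is preserved by sums, by multiplication by fixed matrices, and by convolution with $e^{Kt}$ for a fixed stable matrix $K$. Here *stable* means that all eigenvalues have negative real part.

In the next lemma, column $j$ of $G(t)$ is the planned response of $N$, at lag $t$, to one surplus item of type $j$.

**Lemma 4.** *There is a smooth real matrix function $G$ with*

$$XG(0)=I,\qquad\Pi G(0)=0,\qquad|G(0)|\lesssim1,\qquad XG'+AG=0,$$

*such that the stacked matrix $\Gamma=(G_{\bar T},\ \Pi G',\ \epsilon G,\ \epsilon G')$ is small.*

*Proof.* Write $E_1=\binom X\Pi$ and $E_0=\binom A0$.

*Step 1: Reduction to tight configurations.* It suffices to find $Z$ supported on $T$, and $R_0,R_1$, such that

$$(E_1Z+R_0)'+E_0Z=R_1,\qquad(E_1Z+R_0)(0)=\tbinom I0, \tag{5}$$

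where $|Z(0)|\lesssim1$ and $R_0,\ R_1,\ \epsilon R_0',\ \epsilon Z,\ \epsilon Z'$ are small.

To see this, note that each type $j$ occurs in some tight $c$. The vector $\mathbf 1_c-\mathbf 1_{c-e_j}$ lies in $\ker\Pi$, and $X$ maps it to $e_j$. So $E_1$ has a right inverse $E_1^+$.

There is also a stable $K$ with $XK=-A$. Let the non-singleton coordinates obey $x_c'=-x_c$, and solve $Xx'=-Ax$ for the singletons. The resulting system is triangular with negative diagonal.

Put $R_2=R_1+E_0E_1^+R_0$, and solve $Y'=KY-E_1^+R_2$ with $Y(0)=0$. Then $Y$ and $Y'$ are small. The function $G=Z+E_1^+R_0+Y$ satisfies

$$E_1G(0)=\tbinom I0,\qquad E_1G'+E_0G=\tbinom{0}{\Pi KY}.$$

Its real part has all the required properties.

*Step 2: Solving (5).* If $\ell=\infty$, take $Z=0$, $R_0=e^{-t}\binom I0$ and $R_1=R_0'$.

Otherwise, set $R_0=R_1=0$ in the rows absent from $P$. Let $S$ denote the nilpotent shift $Se_i=e_{i+1}$. Since $P(1)$ has independent rows, the Kronecker canonical form [5, Ch. XII] gives constant invertible matrices $U,V$ such that $UP(z)V$ is block diagonal. Apart from zero columns, its blocks have the forms

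$$z(I\ \ 0)+(0\ \ I)\ \text{ of size }n\times(n+1),\qquad (z-z_0)I-S,\qquad I-zS.$$

The last two are $n\times n$, and $\operatorname{Re}z_0\le0$. We solve (5) in each block. The initial value $d$ is the corresponding part of a column of $U\binom I0$.

*(a) Rectangular blocks, and blocks with $\operatorname{Re}z_0<0$.* Take $R_0=R_1=0$. There is an exponentially decaying solution $Z$ independent of $\epsilon$. For a square block this is immediate. For a rectangular block the equations are $Z_{i+1}=-Z_i'$, and we take $Z_1$ to be $e^{-t}$ times a polynomial matching the initial values. Then $\epsilon Z$ and $\epsilon Z'$ are small.

*(b) Blocks with $z_0\in i\mathbb R$.* Choose a row vector $\kappa$ so that the companion matrix $K_0=S+e_1\kappa$ has all eigenvalues equal to $-2$. Put $\gamma=\epsilon^{1/n}$ and $D=\operatorname{diag}(1,\gamma,\dots,\gamma^{n-1})$. Since $\gamma D^{-1}S=SD^{-1}$, a solution is

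$$Z=e^{z_0t}D^{-1}e^{\gamma K_0t}Dd,\qquad R_1=\gamma e^{z_0t}e_1\kappa\, e^{\gamma K_0t}Dd,\qquad R_0=0.$$

The functions $R_1,\epsilon Z,\epsilon Z'$ and their derivatives are $O(\gamma|Dd|e^{-\gamma t})$. So they are small provided that $\gamma|Dd|^2\lesssim\epsilon^\alpha$.

Pad the row vector $\sum_i(z-z_0)^{i-1}e_i^\top$ with zeros and multiply it by $U$. The result is a chain of length $n$. The entries of its $w(z_0)$ are the first coordinates $d_1$ of the $J$ initial values.

- If $w(z_0)\ne0$, then $3(n-1)\le\ell$, and $\gamma|Dd|^2\lesssim\epsilon^{1/n}\le\epsilon^\alpha$.
- If $w(z_0)=0$, then $|Dd|\lesssim\gamma$ and $n-3\le\ell$. So $\gamma|Dd|^2\lesssim\epsilon^{3/n}\le\epsilon^\alpha$.

*(c) Blocks $I-zS$.* Put $\tau=\epsilon^{1/(n+1)}$ and $\psi(t)=e^{-t}\sum_{i=0}^nt^i/i!$. Then $\psi(0)=1$, and the first $n$ derivatives of $\psi$ vanish at $0$. Take

$$R_0=\psi(t/\tau)\,d,\qquad Z=-\sum_{i=0}^{n-1}S^iR_0^{(i+1)},\qquad R_1=0.$$

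Then $Z-SZ'=-R_0'$ and $Z(0)=0$, so (5) holds.

The functions $R_0,\epsilon R_0',\epsilon Z,\epsilon Z'$ are $O(e^{-t/(2\tau)})$, and their derivatives are $O(1/\tau)$. The vector $\sum_iz^{1-i}e_i^\top$ gives a chain of length $n$ at $\infty$. Hence $3n\le\ell$ and $\tau\le\epsilon^\alpha$, so these functions are small. ∎

### 4.3 Tracking the Target

For constants $k_1,k_2$ chosen below, set

$$L=k_1\log\lambda,\qquad\epsilon^{2-\alpha}=\frac{k_2\log\lambda}{\lambda},\qquad t_*=\lambda^{m+1}.$$

Then $h=\Theta(\lambda^\theta\log^{1-\theta}\lambda)$, and

$$h\ge k_2\log\lambda,\qquad\lambda\epsilon^\alpha\log\lambda=h^2/k_2. \tag{6}$$

Write $(\varphi*dW)(t)=\int_0^t\varphi(t-r)\,dW(r)$. Starting from $x(0)=0$, define the target $\hat x$ by the linear Volterra equation

$$\hat x=G*dW,\qquad dW=X\,dx+A\hat x\,dt.$$

The target depends only on the observed past. Lemma 4 gives $X\,d\hat x=dW-A\hat x\,dt=X\,dx$. Thus the error $\Delta=x-\hat x$ lies in $\ker X$.

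Let $\Delta^f$ be the orthogonal projection of $\Delta$ on $\ker X\cap\ker\Pi$, and let $\Delta^s=\Delta-\Delta^f$. The second part is a fixed linear function of $\Pi\Delta$. Only crossings can correct it, so we correct it more slowly. For a small constant $\eta>0$, define

$$\hat q=G'*dW+G(0)(r_0-A\Delta),\qquad q=\hat q-\frac\eta L\big(\lambda\Delta^f+h\Delta^s\big). \tag{7}$$

> **Algorithm TRACK.** Repeat the following phase. Inside a phase, $N$ counts the bins that are not retired, including fictitious ones.
>
> - **Start.** Retire all real bins; retired bins receive no further items. Set $N=\bar N$ using fictitious bins, whose departures are simulated. Reset the clock and $\hat x$.
> - **Pack.** Place arrivals by Lemma 3, with the drift $q$ of (7). If a fictitious bin is selected, add a simulated copy of the item to it, and put the real item alone in a new retired bin. Discard fictitious bins when they empty. Newly opened bins are real.
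> - **Stop.** End the phase at time $t_*$, or as soon as $|\Delta^f|\ge L$, $|\Delta^s|\ge L$ or $|\Gamma*dW|\ge\delta h/2$.

We check that Lemma 3 applies. First, $Xq=-A\hat x+r_0-A\Delta=\lambda p-AN$. Second, before the phase stops,

$$|x_{\bar T}|\le\tfrac{\delta h}2+2L,\qquad|x|\le\tfrac{\delta\lambda}2+2L,$$

$$|q|\le\tfrac{\delta\lambda}2+O(L)+2\eta\lambda,\qquad|\Pi q|\le\tfrac{\delta h}2+O(\eta h).$$

These bounds suffice when $\eta$ is small and $k_2/k_1$ is large.

**Lemma 5.** *Let $Y$ be a compensated sum of jumps of size $O(1)$, with intensity at most $\nu\lesssim\lambda$. Let $\varphi$ be deterministic, with $|\varphi|\lesssim1$ and $|\varphi'|\lesssim\lambda$. With probability $1-O(1/\lambda)$,*

$$\sup_{t\le t_*}|\varphi*dY|\lesssim\|\varphi\|_2\sqrt{\nu\log\lambda}+\log\lambda.$$

*Proof.* A real martingale started at zero, with jumps of size at most $a$ and predictable variation at most $V$, exceeds $u$ with probability at most $\exp(-u^2/(2V+2au))$ [13, Lemma 2.1].

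For fixed $t$, apply this to each coordinate of $\pm\int_0^\cdot\varphi(t-r)\,dY(r)$, with $V\lesssim\nu\|\varphi\|_2^2$. A union bound proves the claim on a grid of mesh $\lambda^{-m-4}$.

With probability $1-O(1/\lambda)$, no grid cell contains two jumps, and $Y$ has total variation at most $\lambda^{m+3}$ on $[0,t_*]$. In that event $\varphi*dY$ varies by $O(1)$ within each cell. ∎

**Lemma 6.** *For suitable $k_1,k_2$ and large $\lambda$, a phase lasts until $t_*$ with probability at least $1/2$, whatever the past.*

*Proof.* Let $M$ be the martingale part of $x$, stopped at the end of the phase. Up to that time,

$$dW=X\,dM+(r_0-A\Delta)\,dt,\qquad d\hat x=\hat q\,dt+G(0)X\,dM.$$

The martingale $Y=M-G(0)XM$ lies in $\ker X$. Decompose it in the same way as $\Delta$. By (7),

$$\Delta^f=e^{-\eta\lambda t/L}*dY^f,\qquad\Delta^s=e^{-\eta ht/L}*dY^s.$$

The process $Y^f$ jumps at rate $O(\lambda)$. Since $\Pi Y=\Pi M$, the process $Y^s$ jumps only at crossings, hence at rate $O(h)$. Lemma 5 bounds both errors by $O(\sqrt{L\log\lambda}+\log\lambda)$. This is below $L$ for large $k_1$.

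Next use $\|\Gamma\|_1\lesssim1$, Lemma 5 and (6) to obtain

$$|\Gamma*dW|\lesssim\sqrt{\lambda\epsilon^\alpha\log\lambda}+\log\lambda+L\le h\Big(\frac1{\sqrt{k_2}}+\frac{1+k_1}{k_2}\Big).$$

The implied constants do not depend on $k_1,k_2$. So $|\Gamma*dW|<\delta h/2$ for large $k_2$.

With probability $1-O(1/\lambda)$, all these bounds hold up to and including the stopping time. That time must then be $t_*$. ∎

**Proof of the upper bound for known rates.** The loose bins that are not retired always number $O(h)$. By (2), it remains to count the retired bins.

Let $a=\min\mu_js_{cj}$. From any state, a given bin empties before the next arrival with probability at least $(a/(a+\lambda))^m$. Each of the $O(\lambda)$ fictitious bins therefore receives $O(\lambda^m)$ items in expectation. Including the $O(\lambda)$ bins left at its end, a phase produces $O(t_*)$ retired bins in expectation. Each of them empties in expected time $O(1)$.

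By Lemma 6, the expected number of phases started by time $t$ is at most $2(t/t_*+1)$. Retired bins thus contribute $O(1)$ to the long-run average, and the regret is $O(h)$. ∎

### 4.4 Unknown Arrival Rates

The cones over the faces of $\operatorname{conv}(\{0\}\cup\{a_c\})$ that avoid $0$ form a finite fan. The set $T$ corresponds to the cone that has $\lambda p$ in its relative interior.

When a phase starts at time $t$, select a cone of least dimension within distance $t^{-1/3}$ of the empirical rate vector. Project that vector onto the cone, and run the phase as if the projection were $\lambda p$. If the construction does not apply to this estimate, spend one time unit placing each item in its own retired bin.

By the law of the iterated logarithm, almost surely the selected cone is eventually correct and the estimate converges to $\lambda p$.

The design constants depend on $p$ only through $T$ and lower bounds on the entries of $n^*_T$ and $n^\circ$. Choose these vectors to maximize their smallest entries. The constants can then be taken uniform near $p$ within its cone.

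Call a phase *good* if its cone is correct and its estimate is within $\lambda^{-m-2}$ of $\lambda p$. The arrivals in a good phase can be coupled to those it was designed for with probability $1-O(1/\lambda)$. It therefore runs its full length with probability at least $1/3$, and the preceding count applies.

All other phases, and the bins they retire, are gone after an almost surely finite time. They do not affect the long-run average, because the number of real bins is dominated by a Poisson variable uniformly in $t$. This completes the proof of Theorem 1. ∎

## 5. SPECIAL INSTANCES

### 5.1 Every Index Occurs: Proof of Theorem 2

One item type with $m=2$ and $s\equiv1$ gives a pencil with two rows and one column, so $\ell=\infty$. For finite $\ell$, put $r=\ell+3$. Use types $0,\dots,r$, with all $\mu_j=1$.

*Construction.* Let $M$ be a positive $r\times r$ matrix with column sums $1/2$, whose Jordan form consists of the eigenvalue $1/2$ and one nilpotent block of size $r-1$. To obtain it, add to $\mathbf 1\mathbf 1^\top/(2r)$ a small map that kills $\mathbf 1$ and acts on $\mathbf 1^\perp$ as a single nilpotent block.

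For $i\in[r]$, let $\pi^i=(1/2,Me_i)$, a probability vector on $\{0,\dots,r\}$. Choose positive rational probability vectors $\beta^i$ with $\beta^i_j>\pi^i_j$ for all $j\ne i$. These conditions define nonempty relatively open sets. We may therefore also require that the restrictions of $\beta^1,\dots,\beta^r$ to $[r]$ be independent.

Choose $m\ge3$ so that the vectors $d^i=(m-1)\beta^i$ are integral, with pairwise $\ell_1$ distances greater than $4$.

Put $y=(1,\frac12,\dots,\frac12)$, and call $y_js_{cj}$ the *share* of an item. Items that are alone have $s=1$. Define the other slowdowns through their shares.

- In $d^i+e_0$, every item has share $1/m$.
- In $d^i+e_i$, the type $j$ items divide a total share $(d^i_j+\pi^i_j)/m$ equally.
- In every other configuration of $m$ items, each share is $1/(2m)$.
- In configurations of $2$ to $m-1$ items, each share equals the largest individual share in the three preceding cases.

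The choice of $\beta^i$ makes all these shares less than $1/(m-1)$. Hence the slowdowns are monotone. Also $y\cdot a_c\le1$, with equality exactly on

$$T=\{e_0\}\cup\{d^i+e_0,\ d^i+e_i:\ i\in[r]\}.$$

Take $p$ proportional to $\sum_{c\in T}a_c$. By complementary slackness, $T$ is the tight set.

*The index.* The singleton $e_0$ is in the class of $0$. The configurations $d^i+e_0$ and $d^i+e_i$ communicate through $d^i$, and they reach no other tight configuration. So $P$ is square of order $2r+1$.

Subtract column $d^i+e_0$ from column $d^i+e_i$. The resulting $r$ columns vanish on the class rows, and equal $zI+2M/m$ on the rows of types $1,\dots,r$. Hence

$$\det P=\pm(z+1)z^r\det(zI+2M/m)=\pm(z+1)(z+1/m)z^{2r-1}.$$

So $\ell$ is finite, and by (3) all chains are at $0$. Since $A_T$ has independent rows, they all have $w(0)=0$.

Consider a chain of length $n\ge2$, and write $w=z\tilde w$. As in Section 3, $\tilde w(0)\neq0$. Column $e_0$ gives $\tilde w_0=O(z^{n-1})$. The difference columns then give

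$$\tilde w_{[r]}(zI+2M/m)=O(z^{n-1}).$$

The inverse of $zI+2M/m$ has a pole of order $r-1$ at $0$, so $n\le r$.

Conversely, a left Jordan chain of $M$ supplies such a $\tilde w$ with $n=r$ and $\tilde w_0=0$. Put $w=z\tilde w$ and $u_i=-\tilde w(zX+A)\mathbf 1_{d^i+e_0}$. Independence of the restricted $d^i$ gives $u(0)\ne0$. So $(w,u)$ is a chain of length $r$, and the index is $r-3=\ell$. ∎

### 5.2 Two Items per Bin: Proof of Theorem 3

The dual solution $y_j=2/(3\mu_j)$ shows that the three pairs are the tight configurations. All nonempty configurations form one class, and

$$P=\begin{pmatrix}2z+\frac32\mu_1&z+\mu_1&0\\0&z+\frac12\mu_2&2z+\frac32\mu_2\\z&z&z\end{pmatrix},\qquad\det P=\tfrac12(\mu_1-\mu_2)z^2.$$

Chains at $0$ have $w(0)=0$ and $n\le2$. At $\infty$, (3) gives $n\le1$, which $v=(1,1,-2)$ attains. Thus $\ell=3$, and Theorem 1 gives the upper bound.

For the lower bound, fix an algorithm and put $h=\langle H\rangle$. Theorem 1 gives $h\gtrsim\lambda^{1/3}$, and we may assume $h\le\sqrt\lambda$. Let $D$ be the total departure rate minus $\lambda$. One event changes $D$ by at most a constant $\kappa$. Put

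$$\sigma=\sqrt{\lambda/h}\ge\lambda^{1/4},\qquad\sigma'=\sigma+\kappa,\qquad\xi=H+D/\sigma+(2\kappa+1)h.$$

Apart from a correction of $\pm2$ at crossings, $\xi$ jumps by at most $-1+\kappa/\sigma\le-1/2$ at an arrival, and by at most $1+\kappa/\sigma$ at a departure. Since $H\ge0$ and $\lambda/\sigma=\sigma h$, these jumps have total drift at most

$$(1+\kappa/\sigma)D+2\kappa\lambda/\sigma\le\sigma'(\xi-h).$$

Let $g(\xi)=\exp(-8\sigma'\xi_+^2/\lambda)$ and $f(\xi)=-\int_0^\xi g$. The function $f$ is convex and 1-Lipschitz. When $\xi\ge1$, the change in $f$ at an arrival exceeds its linear approximation by at least

$$\int_0^{1/2}\big(g(\xi-t)-g(\xi)\big)\,dt\ge g(\xi)\,\sigma'\xi/\lambda.$$

Ignoring the corrections, the drift of $f(\xi)$ is therefore at least

$$\sigma'g(\xi)\big(h-\xi+\xi1_{\{\xi\ge1\}}\big)\ge\sigma\big(\tfrac h2g(\xi)+\xi_-\big).$$

By Lemma 1, the corrections contribute $O(h)$ per unit time. The average drift tends to zero, so

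$$\langle g(\xi)\rangle\lesssim1/\sigma,\qquad\langle\xi_-\rangle\lesssim h/\sigma.$$

By (1), the time average of $\mathbf ED$ tends to zero. Hence $\langle\xi_+\rangle\lesssim h$, and Markov's inequality gives

$$\langle g(\xi)\rangle\ge\tfrac12\exp\big(-O(\sigma h^2/\lambda)\big).$$

Comparing the two bounds on $\langle g(\xi)\rangle$ yields $h^{3/2}\lambda^{-1/2}=\sigma h^2/\lambda\gtrsim\log\lambda$. By (2), this is the claim. ∎

### 5.3 No Slowdowns: Proof of Theorem 4

Put $\omega_j=\mu_jy_j$. Then $\omega\cdot c\le1$, with equality exactly on $T$. Every type occurs in a tight configuration, and $\mathcal C$ is closed under deletion. It follows that $0\le\omega_j\le1$. Let $Q=\{j:0<\omega_j<1\}$.

*Case $Q\ne\emptyset$.* Consider a directed path from $c$ to $c'$ whose ends are tight or empty and whose intermediate vertices are loose. Then $c'\ge c$, or $c'\ge c-e_j$ for some type $j$ present in $c$.

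If $j\in Q$, then $c-e_j$ has $\omega$-weight in $(0,1)$, so $c'$ is tight. The added items have total weight $\omega_j$, and so include an item from $Q$. In every case, $c'$ has at least as many items from $Q$ as $c$.

This number is therefore constant on the tight or empty members of a class. Writing $\chi$ for the indicator row vector of $Q$, we get $\chi X_T=u\Pi_T$ for some $u$. Since $A=\operatorname{diag}(\mu)X$, the nonzero vector $(\chi(I+\operatorname{diag}\mu)^{-1},-u)$ annihilates $P(1)$. So $\ell=\infty$ and $R\gtrsim\sqrt\lambda$.

For the upper bound, reserve $\lceil\lambda n_c^*\rceil$ bins for each $c$, each with $c_j$ slots for type $j$. An item takes a free slot if there is one, and a private bin otherwise. The type $j$ slots form an Erlang loss system with at least as many servers as its offered load $\lambda p_j/\mu_j$. By Erlang's formula, the mean number of items in private bins is $O(\sqrt\lambda)$.

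*Case $Q=\emptyset$.* Call type $j$ *large* if $\omega_j=1$. Every tight configuration has exactly one large item, and $n^*_{e_j}>0$ for every large $j$.

Use the same slot rule, but reserve bins only for non-singleton $c$, namely $\lceil(1+\eta)\lambda n_c^*\rceil$ of them. For small $\eta>0$, the load of each large type exceeds its number of slots by a fixed factor. For every other type, the number of slots exceeds the load by a fixed factor.

The occupancies are truncated Poisson variables. Hence the number of idle large slots, and the number of other items in private bins, both have mean $O(1)$. The number of bins is at most the sum of these two numbers and the number of large items. The last has mean $\lambda\,y\cdot p=\lambda b$, so $R=O(1)$. ∎
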